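\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\newcommand{\Enn}{\mathbb{N}}
\newcommand{\TT}{\mathbf{T}}
\DeclareMathOperator{\lcp}{lcp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Tribonacci Addition\\ and the Tribonacci Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the decision procedure for
Tribonacci-automatic words used by Mousavi and Shallit. Its essential
step is that a finite automaton can check addition. We prove this by
looking at the largest carry, using only integer arithmetic and no
computer. We then prove by hand their results on the squares, cubes and
fourth powers of the Tribonacci word, the lengths of its palindromes, and
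its critical exponent.
\end{abstract}

\section{Decidability}

The paper of Mousavi and Shallit \cite{MS} is built on one result, their
Procedure~2, which they implement and then apply to the Tribonacci word.
We take it as their main theorem. The terms in it are defined in
Section~\ref{rep}.

\begin{theorem}\label{main}
There is an algorithm with the following input and output. The input
consists of automata generating Tribonacci-automatic words
${\bf w}_1,\dots,{\bf w}_m$, and a first-order formula
$\psi(v_1,\dots,v_n)$ over $(\Enn,0,1,+)$ that may index into these words.
The output is a deterministic finite automaton accepting
$$\{(k_1,\dots,k_n)_T \ :\ \psi(k_1,\dots,k_n)\text{ holds}\}.$$
In particular, the truth of such a formula with no free variables is
decidable.
\end{theorem}

The translation of formulas into automata goes back to B\"uchi
\cite{Bu,BHMV}, and is routine once there is an automaton for $x+y=z$.
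The difficulty lies in that automaton. Mousavi and Shallit print a
$44$-state transition table and sketch why it is correct. Its existence
also follows from the theory of Pisot numeration systems, due to Frougny
\cite{Fr}, Frougny and Solomyak \cite{FS}, and Bruy\`ere and Hansel
\cite{BH}.

The simplest complete argument we know is that of \cite{BH}, as presented
by Carton, Couvreur, Delacourt and Ollinger \cite[\S3.1]{CCDO}. It expands
the recurrence in terms of its characteristic roots, and uses the fact
that all but one lie inside the unit circle to compare the numeration with
a real base. It then bounds the prefixes of an accepted input in that
base, and transfers the bound back to the integers. An alternative is to
guess a bound on the carries and certify it by machine, as Cloitre, Ma and
Zhang do for Padovan addition \cite{CMZ}.

We use the customary carry automaton, but bound the carries directly. The
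three carries preceding the largest one must be almost as large as it is.
The next carry is then almost three times the largest, which is possible
only if the largest is small. No characteristic roots, approximations or
machine checks are involved. The Pisot argument covers many more systems,
but this is all that Theorem~\ref{main} needs.

Section~\ref{rep} contains the whole proof of Theorem~\ref{main}.
Section~\ref{direct} does not use that theorem. It replaces the principal
computer runs of \cite{MS} by short direct arguments.

\section{Tribonacci representation}\label{rep}

Put $T_0=0$, $T_1=T_2=1$, and $T_n=T_{n-1}+T_{n-2}+T_{n-3}$ for $n\ge3$.
The value of a binary word $x=x_1\cdots x_N$ is
$[x]_T=\sum_{i=1}^N x_iT_{N+2-i}$.

The binary words of length $N$ avoiding $111$, in lexicographic order,
have the values $0,1,\dots,T_{N+2}-1$ \cite{CSH}. This is clear for
$N\le2$. For larger $N$ it follows by induction, on splitting the words
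into those beginning with $0$, $10$ and $110$. So each $k\in\Enn$ is the
value of exactly one word $(k)_T$ with no $111$ and no leading zero.

A \emph{padded representation} of $(k_1,\dots,k_n)$ is obtained by writing
the words $(k_i)_T$ as rows, adding leading zeros to reach any common
length, and reading the columns from left to right. The shortest one is
denoted $(k_1,\dots,k_n)_T$. An infinite word $\bf w$, indexed from $0$,
is \emph{Tribonacci-automatic} if some deterministic finite automaton with
an output on each state produces ${\bf w}[k]$ after reading $(k)_T$, for
every $k$.

We turn to addition. Let $x,y,z$ be any binary words of the same length
$N$. Put $d_j=x_j+y_j-z_j$ for $1\le j\le N$, and $d_j=0$ for all other
integers $j$. Define the \emph{carries} by $c_j=0$ for $j\le0$ and
\begin{equation}\label{carry}
c_j=c_{j-1}+c_{j-2}+c_{j-3}+d_j .
\end{equation}
This equation holds for all integers $j$. The digit $d_i$ contributes
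$d_iT_{j+1-i}$ to $c_j$ for each $j\ge i$, so
\begin{equation}\label{value}
c_{N-2}+c_{N-1}+c_N=c_{N+1}=[x]_T+[y]_T-[z]_T .
\end{equation}

\begin{lemma}\label{bound}
If $[x]_T+[y]_T=[z]_T$, then $|c_j|\le16$ for all $j\le N$.
\end{lemma}

\begin{proof}
Let $M=\max_{j\le N+1}|c_j|$. Since $c_{N+1}=0$, the maximum is attained
at some $m\le N$. Of the digits we use only that $|d_j|\le2$ and
$|d_{j+1}-d_j|\le3$, so we may change all signs and assume $c_m=M$.
Subtracting consecutive instances of \eqref{carry} gives
$$c_{j+1}+c_{j-3}=2c_j+d_{j+1}-d_j\ \ge\ 2c_j-3 .$$
For $j\le N$, neither term on the left exceeds $M$. Hence if $c_j\ge M-t$,
then both $c_{j+1}$ and $c_{j-3}$ are at least $M-2t-3$. Taking $j=m$,
$m-3$, $m-2$ in turn, we get
$$c_{m-3}\ge M-3,\qquad c_{m-2}\ge M-9,\qquad c_{m-1}\ge M-21 .$$
Therefore $M\ge c_{m+1}\ge c_m+c_{m-1}+c_{m-2}-2\ge3M-32$, and so
$M\le16$.
\end{proof}

This gives the adder. Its states are the triples in $\{-16,\dots,16\}^3$
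and a dead state. It starts at $(0,0,0)$, and on the column
$[x_j,y_j,z_j]$ it moves by
$$(a,b,c)\ \longrightarrow\ (b,\ c,\ a+b+c+x_j+y_j-z_j),$$
going to the dead state if the new entry is out of range. It accepts at
$(a,b,c)$ if $a+b+c=0$. Every sum it accepts is correct by \eqref{value},
and it accepts every correct sum by \eqref{value} and Lemma~\ref{bound}.

What remains is B\"uchi's construction.

\begin{proof}[Proof of Theorem~\ref{main}]
Zero, equality, order and $1$ are all definable from the relation $x+y=z$.
Nested terms can be named by new quantified variables. A comparison of
letters is a Boolean combination of statements ${\bf w}_i[x]=a$. So we may
assume that every atomic formula is $x+y=z$ or ${\bf w}_i[x]=a$.

By induction on the formula, we build an automaton accepting exactly the
padded representations of the tuples that satisfy it. The language $V$ of
all padded representations is regular, being defined by the absence of
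$111$ from each row. For $x+y=z$, run the adder on the relevant rows. For
${\bf w}_i[x]=a$, skip the leading zeros of the row $x$, run the given
automaton, and test its output. In both cases intersect with $V$.
Conjunction is intersection, and negation is complementation within $V$.

For an existential quantifier, erase the row of the quantified variable.
The resulting nondeterministic automaton accepts only representations of
the desired tuples, and it accepts all sufficiently padded ones. Declare
initial every state that can be reached from the start by zero columns,
and determinize. This completes the induction.

Finally, discard the words that begin with a zero column. A formula with
no free variables is true exactly when its automaton accepts the empty
word.
\end{proof}

\begin{remark}
The subtraction in Lemma~\ref{bound} is the identity
$(X-1)(X^3-X^2-X-1)=X^4-2X^3+1$, a classical device for locating roots;
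compare Brauer \cite{Br}. Frougny, Pelantov\'a and Svobodov\'a \cite{FPS}
base their parallel addition algorithms on multiples of the minimal
polynomial in which one coefficient strictly outweighs all the others
together. Here the coefficient $-2$ only ties with the others, and the
original recurrence breaks the tie.
\end{remark}

\section{Direct proofs of properties of the infinite Tribonacci word}
\label{direct}

Let $\varphi(0)=01$, $\varphi(1)=02$, $\varphi(2)=0$. The Tribonacci word
$\TT=0102010010201\cdots$ is the fixed point of $\varphi$. Define
$P_0=\epsilon$ and $P_{k+1}=\varphi(P_k)0$, so that
$P_k=\varphi^{k-1}(0)\cdots\varphi(0)\,0$. Let $A_k,B_k,C_k,L_k$ be the
lengths of $\varphi^k(0),\varphi^k(1),\varphi^k(2),P_k$. From
$A_{k+1}=A_k+B_k$, $B_{k+1}=A_k+C_k$ and $C_{k+1}=A_k$ we get
$$A_k=T_{k+2},\quad B_k=T_{k+1}+T_k,\quad C_k=T_{k+1},\quad
L_k=T_2+\cdots+T_{k+1}.$$
\begin{center}
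\begin{tabular}{c|cccccc}
$k$   & 0&1&2&3&4&5\\ \hline
$A_k$ & 1&2&4&7&13&24\\
$B_k$ & 1&2&3&6&11&20\\
$C_k$ & 1&1&2&4&7&13\\
$L_k$ & 0&1&3&7&14&27
\end{tabular}
\end{center}
We also have the known identity (see \cite[Lemma~8]{DP})
\begin{equation}\label{sum}
2L_k+3=A_k+B_k+C_k,
\end{equation}
since both sides start at $3$ and increase by $2A_k$. As
$C_k\le B_k\le A_k\le 2C_k$, it gives
\begin{equation}\label{ineq}
L_k<A_k+C_k,\qquad L_k<2B_k,\qquad L_k<3C_k .
\end{equation}

\subsection{Repetitions}

A word $x$ has \emph{period} $p$ if $x[t]=x[t+p]$ whenever both sides are
defined. An \emph{$e$'th power of order $p\ge1$} is a word of length $ep$
and period $p$. Squares and cubes are the cases $e=2$ and $e=3$.

Glen \cite{Gl} determined the powers in a class of words containing $\TT$,
using canonical decompositions and generalized singular words. Huang and
Wen \cite{HW1,HW2} located and counted those of $\TT$, using kernel words
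and gap sequences. Our argument is closer to Krieger's desubstitution of
repetitions \cite{Kr}, and to the treatment of bispecial factors and their
return words by Dvo\v{r}\'akov\'a and Pelantov\'a \cite[\S3]{DP}. We
desubstitute a pair of positions, and continue until the letters at the
two positions differ. This requires no classification of factors or of
return words.

Put $s(i)=|\varphi(\TT[0..i-1])|$. Then $\varphi$ maps the suffix of $\TT$
at position $i$ to the suffix at position $s(i)$, and
$s^k(i)=|\varphi^k(\TT[0..i-1])|$. We need two properties of $\varphi$.
\begin{itemize}
\item[(i)] The zeros of $\TT$ lie exactly at the positions $s(i)$, and
every nonzero letter comes immediately after a zero.
\item[(ii)] The last letter of $\varphi(a)$ and the second letter of
$\varphi(a)0$ both equal $a+1\bmod3$.
\end{itemize}
For $i<j$, let $\lcp(i,j)$ be the longest common prefix of the suffixes at
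$i$ and $j$. Call $(i,j)$ \emph{left-maximal} if $i=0$ or
$\TT[i-1]\ne\TT[j-1]$. Call it a \emph{seed} if, in addition,
$\TT[i]\ne\TT[j]$.

\begin{lemma}\label{descent}
Every left-maximal pair is $(s^k(i),s^k(j))$ for some seed $(i,j)$ and
some $k\ge0$. For every seed $(i,j)$ and every $k\ge0$ we have
$\lcp(s^k(i),s^k(j))=P_k$.
\end{lemma}

\begin{proof}
Suppose a left-maximal pair is not a seed. Its two positions hold the same
letter, which must be $0$ by (i). So the pair is $(s(i),s(j))$ for some
$i<j<s(j)$. Here either $i=0$, or $\varphi(\TT[i-1])$ and
$\varphi(\TT[j-1])$ end in different letters. Thus $(i,j)$ is
left-maximal, and the first claim follows by induction.

If two suffixes begin with $wa$ and $wb$, where $a\ne b$ are letters, then
their images begin with $\varphi(w)\varphi(a)0$ and
$\varphi(w)\varphi(b)0$. By (ii), the longest common prefix of the images
is $\varphi(w)0$. Starting from $w=\epsilon$ gives the second claim.
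\end{proof}

Call a position $i$ \emph{isolated} if $(i,i+1)$ is a seed. By (i), this
just says that $i$ does not lie in an occurrence of $00$. In particular,
the positions $0,1,3$ are isolated, and they hold the letters $0,1,2$.

\begin{theorem}\label{all}
Let $p\ge1$ and $n\ge2p$. The factor $\TT[m..m+n-1]$ has period $p$ if and
only if there are $k\ge0$ and an isolated position $i$ with
$$p=|\varphi^k(\TT[i])|\qquad\text{and}\qquad 0\le m-s^k(i)\le L_k+p-n .$$
\end{theorem}

\begin{proof}
Suppose the factor has period $p$. Take the least $h\le m$ such that
$\TT[h..m+n-1]$ has period $p$. Then $(h,h+p)$ is left-maximal, so it
equals $(s^k(i),s^k(j))$ for a seed $(i,j)$. Hence
$$p=|\varphi^k(\TT[i..j-1])|\qquad\text{and}\qquad
L_k=|\lcp(h,h+p)|\ge m+n-p-h\ge p .$$
If $j\ge i+2$, then $\TT[i..j-1]$ contains a zero and at least one more
letter, so $p\ge A_k+C_k>L_k$ by \eqref{ineq}. Thus $j=i+1$, and the
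stated conditions hold.

Conversely, apply Lemma~\ref{descent} to the seed $(i,i+1)$. The factor of
length $p+L_k$ at position $s^k(i)$ has period $p$, and it contains
$\TT[m..m+n-1]$.
\end{proof}

We can now read off Glen's results on orders, together with all the
starting positions.

\begin{theorem}\label{powers}
\leavevmode
\begin{itemize}
\item[(a)] The orders of the squares in $\TT$ are exactly the numbers
$T_n$ and $T_n+T_{n-1}$ with $n\ge2$. The occurrences of squares are
exactly those of order $|\varphi^k(a)|$ at position $s^k(i)+t$, where $i$
is isolated, $a=\TT[i]$, $k\ge3-a$, and $0\le t\le L_{k+a-3}$.
\item[(b)] The orders of the cubes in $\TT$ are exactly the numbers $T_n$
with $n\ge5$. The occurrences of cubes are exactly those of order
$T_{k+1}$ at position $s^k(i)+t$, where $\TT[i]=2$, $k\ge4$, and
$0\le t\le L_{k-4}$.
\item[(c)] No fourth power occurs in $\TT$. In particular, $\TT$ is not
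ultimately periodic.
\item[(d)] A prefix of $\TT$ is an $e$'th power for some integer $e\ge2$
exactly when its length is $2T_n$ with $n\ge5$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{all}, for $e\ge 2$ the $e$'th powers are those of order
$p=|\varphi^k(\TT[i])|$ at position $s^k(i)+t$, where $i$ is isolated and
$0\le t\le L_k-(e-1)p$. Removing the last terms from the sum
$L_k=T_2+\cdots+T_{k+1}$ gives
$$L_k-C_k=L_{k-1},\quad L_k-B_k=L_{k-2},\quad L_k-A_k=L_{k-3},\quad
L_k-2C_k=L_{k-4}.$$
Each identity holds when the subscript on its right side is non-negative.
For smaller $k$, the table shows that its left side is negative.

The first three identities give the occurrences in (a). Their orders are
$T_n$ for $n\ge2$ and $T_n+T_{n-1}$ for $n\ge3$, and the remaining number
$T_2+T_1$ equals $T_3$. For cubes, $L_k<2B_k\le2A_k$ forces $\TT[i]=2$,
and the fourth identity gives (b). Part (c) follows from $L_k<3C_k$. For a
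prefix we must have $i=t=0$. As $\TT[0]=0$, this leaves just the squares
of order $A_k=T_{k+2}$ with $k\ge3$, which is (d).
\end{proof}

\subsection{Palindromes}

The next argument is standard in the theory of episturmian words; see
Justin and Pirillo \cite{JP}. We include it because it uses only the
notation already at hand. We write $w^R$ for the reversal of $w$.

\begin{theorem}
The palindromic prefixes of $\TT$ are exactly the words $P_k$. Moreover,
$\TT$ has a palindromic factor of each length $n\ge0$.
\end{theorem}

\begin{proof}
Let $f(w)=\varphi(w)0$. The map $f$ is injective by (ii). Since
$\varphi(a)0=0\varphi(a)^R$ for each letter $a$, we have $f(w)^R=f(w^R)$.
So $f(w)$ is a palindrome if and only if $w$ is. By (i), $f$ maps the
prefixes of $\TT$ onto the prefixes that end in $0$. Every nonempty
palindromic prefix ends in $0$, so the first claim follows by induction on
length.

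By \eqref{sum}, the numbers $L_k+3/2$ satisfy the Tribonacci recurrence.
Subtracting consecutive instances, we find
\begin{equation}\label{four}
L_{k+1}+L_{k-3}=2L_k\qquad(k\ge3).
\end{equation}
Hence $L_{4q}$ is even and $L_{4q+1}$ is odd for all $q$. Trimming equally
many letters from both ends of $P_{4q}$ and $P_{4q+1}$ gives palindromes
of all lengths.
\end{proof}

\begin{remark}
We have $L_k=[01^k]_T$. If $k=3q+r$ with $0\le r\le2$, then repeatedly
replacing $0111$ by $1000$ gives $L_k=[(100)^q\,0\,1^r]_T$. This is the
description of the lengths of palindromic prefixes found in \cite{MS}.
\end{remark}

\subsection{Critical exponent}

The \emph{exponent} of a nonempty finite word is its length divided by its
least period. The \emph{critical exponent} of $\TT$ is the supremum of the
exponents of its factors, and the \emph{initial critical exponent} is the
supremum over its prefixes. The first was found by Tan and Wen \cite{TW};
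see \cite{DP} for all $d$-bonacci words.

Let $\alpha\doteq1.839$ be the real zero of $X^3-X^2-X-1$. The other two
zeros are complex conjugates of modulus $\alpha^{-1/2}<1$.

\begin{theorem}
The word $\TT$ has critical exponent $\rho=2+1/(\alpha-1)\doteq3.1915$ and
initial critical exponent $\rho-1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{all}, any exponent $\ge2$ is at most $1+L_k/C_k$ for some
$k$. For each $k\ge1$, the choice $i=3$ gives an exponent at least this
large. For prefixes we must take $i=0$, and the same statements hold with
$1+L_k/A_k=L_{k+1}/C_{k+1}$ and $k\ge3$. So it suffices to show that
$$\frac{L_{k+1}}{C_{k+1}}=\frac{L_{k+1}}{L_{k+1}-L_k}$$
tends to $\alpha/(\alpha-1)=\rho-1$ and is always smaller than this limit.

Since $L_k+3/2$ is unbounded and satisfies the Tribonacci recurrence, it
equals $\kappa\alpha^k+o(1)$ with $\kappa>0$. This gives the limit. It
also shows that $D_k=L_{k+1}-\alpha L_k$ tends to $3(\alpha-1)/2>0$. The
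inequality we still need is $D_k>0$ for all $k$.

The terms $D_0=1$, $D_1=3-\alpha$ and $D_2=7-3\alpha$ are positive. By
\eqref{four}, $D_{k+1}-D_k=D_k-D_{k-3}$ for $k\ge3$. So if such a $D_k$ is
smaller than all earlier terms, then so is $D_{k+1}$. A first non-positive
term would therefore be followed only by negative terms, contradicting the
positive limit.
\end{proof}

\section{Things we have not done}

Our adder is designed for a short proof and has many useless states. We
have not minimized it, nor checked the transition table printed in
\cite{MS}; Theorem~\ref{main} needs neither. The positions of squares and
cubes are given above by formulas, whereas \cite{MS} draws automata for
them. We have not reproved the remaining applications in \cite{MS}, such
as those on quasiperiods, unbordered factors, Lyndon factors, enumeration
and abelian properties.

\begin{thebibliography}{99}

\bibitem{Br} A. Brauer, On algebraic equations with all but one root in
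the interior of the unit circle, \emph{Math. Nachr.} {\bf 4} (1951),
250--257.

\bibitem{BH} V. Bruy\`ere and G. Hansel, Bertrand numeration systems and
recognizability, \emph{Theoret. Comput. Sci.} {\bf 181} (1997), 17--43.

\bibitem{BHMV} V. Bruy\`ere, G. Hansel, C. Michaux, and R. Villemaire,
Logic and $p$-recognizable sets of integers, \emph{Bull. Belg. Math. Soc.}
{\bf 1} (1994), 191--238.

\bibitem{Bu} J. R. B\"uchi, Weak second-order arithmetic and finite
automata, \emph{Z. Math. Logik Grundlagen Math.} {\bf 6} (1960), 66--92.

\bibitem{CSH} L. Carlitz, R. Scoville, and V. E. Hoggatt, Jr., Fibonacci
representations of higher order, \emph{Fibonacci Quart.} {\bf 10} (1972),
43--69.

\bibitem{CCDO} O. Carton, J.-M. Couvreur, M. Delacourt, and N. Ollinger,
Linear recurrence sequence automata and the addition of abstract
numeration systems, arXiv:2406.09868.

\bibitem{CMZ} B. Cloitre, H. Ma, and W. Zhang, A Padovan-automatic
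description of a nested recurrence, arXiv:2609.33421.

\bibitem{DP} L. Dvo\v{r}\'akov\'a and E. Pelantov\'a, The repetition
threshold of episturmian sequences, arXiv:2309.00988.

\bibitem{Fr} C. Frougny, Representations of numbers and finite automata,
\emph{Math. Systems Theory} {\bf 25} (1992), 37--60.

\bibitem{FPS} C. Frougny, E. Pelantov\'a, and M. Svobodov\'a, Parallel
addition in non-standard numeration systems, arXiv:1102.5683.

\bibitem{FS} C. Frougny and B. Solomyak, On representation of integers in
linear numeration systems, in \emph{Ergodic Theory of $\mathbb{Z}^d$
Actions}, London Math. Soc. Lecture Note Ser. {\bf 228}, Cambridge
University Press, 1996, pp.~345--368.

\bibitem{Gl} A. Glen, Powers in a class of $\mathcal{A}$-strict standard
episturmian words, \emph{Theoret. Comput. Sci.} {\bf 380} (2007),
330--354; arXiv:0708.4400.

\bibitem{HW1} Y. Huang and Z. Wen, The square trees in the Tribonacci
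sequence, arXiv:1605.04505.

\bibitem{HW2} Y. Huang and Z. Wen, The numbers of distinct and repeated
squares and cubes in the Tribonacci sequence, arXiv:1606.02161.

\bibitem{JP} J. Justin and G. Pirillo, Episturmian words and episturmian
morphisms, \emph{Theoret. Comput. Sci.} {\bf 276} (2002), 281--313.

\bibitem{Kr} D. Krieger, On critical exponents in fixed points of
non-erasing morphisms, \emph{Theoret. Comput. Sci.} {\bf 376} (2007),
70--88.

\bibitem{MS} H. Mousavi and J. Shallit, Mechanical proofs of properties of
the Tribonacci word, arXiv:1407.5841.

\bibitem{TW} B. Tan and Z.-Y. Wen, Some properties of the Tribonacci
sequence, \emph{European J. Combin.} {\bf 28} (2007), 1703--1719.

\end{thebibliography}

\end{document}
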